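# Statistical Equivalence of Noisy Matrix Completion and Gaussian Matrix Denoising

Claude

*Autonomous unpublished manuscript*

**Abstract.** De-biased estimators for noisy matrix completion behave, one row or one entry at a time, as if the whole matrix had been observed in Gaussian noise of variance $\sigma^2/p$. This paper proves that the two experiments themselves are equivalent, up to a vanishing change of noise level, and determines the signal-to-noise regime in which this happens.

We give a polynomial-time algorithm that turns the sampled entries into a fully observed matrix with i.i.d. Gaussian noise, and another that does the reverse. Each inflates the noise by a factor $1+\varepsilon$ and is accurate to $n^{-10}$ in total variation. The required sample size is linear in the rank, up to logarithmic factors. Under sparse sampling, the least possible inflation at a large fixed signal-to-noise ratio $\beta$ is $1+\Theta(1/\beta)$, and equivalence holds if and only if $\beta\to\infty$. In that regime every estimator, test, confidence region and lower bound transfers between the two models.

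## 1 Introduction

### 1.1 Motivation: how Gaussian is matrix completion?

Suppose that each entry of an $n\times n$ matrix of rank $r$ is revealed with probability $p$, in Gaussian noise of variance $\sigma^2$. Chen, Fan, Ma and Yan [1] constructed de-biased estimators whose rows and entries are approximately Gaussian, and derived optimal confidence intervals from them. Their variance formulas involve $p$ and $\sigma$ only through $\sigma^2/p$. They are the formulas one would get by observing every entry with noise variance $\sigma^2/p$.

This coincidence matters because the fully observed model is far easier. Its noise is rotation invariant, and many of its statistics have exactly known laws. In the completion model, each new inferential target has called for a new expansion and a new lower bound. We therefore ask: can the completion data be converted into a fully observed Gaussian matrix, and back, with essentially no loss?

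Existing expansions do not answer this. They leave a relative error $o(1)$ in each of about $2nr$ coordinates, whereas a systematic relative error of order $(nr)^{-1/2}$ is already visible in total variation.

### 1.2 A glimpse of the results

1. Completion and denoising simulate each other in polynomial time, uniformly over incoherent low-rank matrices (Theorem 1). The condition number enters only through a logarithm.
2. The signal-to-noise requirement has no logarithmic or rank factor, and is optimal up to an absolute constant (Theorem 2). This locates the exact boundary of the equivalence (Corollary 1).
3. Some inflation of the noise is necessary, even for extremely strong signals (Theorem 3).
4. As an application, the low-rank factors and the entries admit estimators whose errors are Gaussian with no residual term (Corollary 2).

## 2 Models and notation

**Ground truth.** The unknown matrix $M^\star=U^\star\Sigma^\star V^{\star\top}\in\mathbb R^{n\times n}$ has rank $r$. It ranges over the class $\mathcal M$ of matrices whose nonzero singular values lie in $[\sigma_{\min},\sigma_{\max}]$ and which obey
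$$\max\{\|U^\star\|_{2,\infty},\|V^\star\|_{2,\infty}\}\le\vartheta:=\sqrt{\mu r/n}.$$
Here $\|\cdot\|_{2,\infty}$ is the largest row norm. The parameters of $\mathcal M$ are known, as are $p$ and $\sigma$.

**Observation models.** In the completion experiment $\mathsf C(p,\sigma)$, each index belongs to $\Omega$ independently with probability $p$. We observe $\Omega$ and $\mathcal P_\Omega(M^\star+\sigma G)$, where $\mathcal P_\Omega$ keeps the entries in $\Omega$. The denoising experiment is $\mathsf D(s):=\mathsf C(1,s)$. Throughout, $G$ and $g$ denote standard Gaussian matrices and vectors. We set
$$s=\frac{\sigma}{\sqrt p},\qquad \beta=\frac{\sigma_{\min}}{s\sqrt n},\qquad \ell=\log\Big(n+\frac{\sigma_{\max}}{\sigma}\Big).$$
Thus $\beta$ is the signal-to-noise ratio, and $\beta\asymp1$ is the scale of the spectral threshold.

**Asymptotic notation.** The symbols $\lesssim$ and $O(\cdot)$ hide absolute constants, and $\|\cdot\|$ is the operator norm. Running times count real arithmetic operations, SVDs and random draws.

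## 3 The reduction and main results

### 3.1 Background: comparing experiments

Let $\mathsf E=(P_M)_{M\in\mathcal M}$ and $\mathsf F=(Q_M)_{M\in\mathcal M}$ be experiments. Le Cam's deficiency [9] is
$$\delta(\mathsf E,\mathsf F)=\inf_{\mathsf K}\sup_{M\in\mathcal M}\mathrm{TV}(\mathsf KP_M,Q_M),$$
where $\mathsf K$ ranges over randomized maps of the data. If $\mathsf K$ has error $\delta_0$, composing with it turns any procedure for $\mathsf F$ into one for $\mathsf E$. For every $M$ and every loss in $[0,1]$, the risk changes by at most $\delta_0$.

### 3.2 Constructing the reduction

The algorithm has three stages, detailed in Section 5.

1. From a small fraction of the data, compute a rank-$r$ pilot $\widehat M$. Then $M^\star=\widehat M+\theta^\star+N(\theta^\star)$, where $\theta^\star$ lies in the tangent space at $\widehat M$ and $N$ is a known rational map.
2. Run a de-biasing iteration for $\theta^\star$. Inject noise at each operation in such a way that every iterate has isotropic Gaussian error.
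3. Evaluate $N(\theta^\star)$ in the same manner, and assemble the output on a new index set.

### 3.3 Main results: equivalence guarantees

Both directions are instances of one statement.

**Theorem 1 (Equivalence).** *There is an absolute constant $C$ with the following property. Let $0<\varepsilon\le1/2$ and $p,p'\in(0,1]$, and suppose that*
$$n\min\{p,p'\}\ge\mu r\,(C\ell/\varepsilon)^{C}\qquad\text{and}\qquad\beta\ge C/\varepsilon.\tag{3.1}$$
*If $\sigma'/\sqrt{p'}\ge(1+\varepsilon)\sigma/\sqrt p$, then*
$$\delta\big(\mathsf C(p,\sigma),\mathsf C(p',\sigma')\big)\le n^{-10},$$
*and a randomized polynomial-time algorithm attains this bound.*

Taking either sampling rate equal to one gives reductions
$$\mathsf D\Big(\frac{s}{1+\varepsilon}\Big)\ \longrightarrow\ \mathsf C(p,\sigma)\ \longrightarrow\ \mathsf D\big((1+\varepsilon)s\big).\tag{3.2}$$
The second arrow imports procedures from the Gaussian model, and the first imports lower bounds. In particular, fix a loss in $[0,1]$. The minimax risk of completion over any subset of $\mathcal M$ lies between the two denoising risks, up to $n^{-10}$. The same holds for the Bayes risk under any prior on $\mathcal M$. No unbiasedness is assumed, and polynomial running time is preserved.

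For comparison, the entrywise theory of [1] assumes $np\gtrsim\kappa^8\mu^3r^3\log^3n$ and $\beta\gtrsim\kappa^4\sqrt{\mu r}\log n$, where $\kappa$ is the condition number. Condition (3.1) has a larger logarithmic factor in the sample size and is otherwise weaker.

### 3.4 Lower bounds and optimality

The sample size in (3.1) is within a polylogarithmic factor of the $\mu rn$ entries needed for noiseless recovery. The condition on $\beta$ is sharp in order.

**Theorem 2 (Failure at bounded signal-to-noise ratio).** *Let $n\to\infty$ with $p\to0$, $\mu\ge5$, $r\le n/2$ and $\beta\to\beta_0\in[1,\infty)$. For every fixed $0\le\varepsilon\le1/(200\beta_0)$,*
$$\liminf\ \delta\big(\mathsf C(p,\sigma),\mathsf D((1+\varepsilon)s)\big)>0.$$

Combining the two theorems, and passing to a subsequence when $\beta\not\to\infty$, gives the following.

**Corollary 1 (The exact boundary).** *Let $n\to\infty$ with $p\to0$, $\mu\ge5$, $\beta\ge1$ and $np\ge\mu r\ell^{C+1}$. Both deficiencies in (3.2) tend to zero for every fixed $\varepsilon>0$ if and only if $\beta\to\infty$.*

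The next result shows that one cannot take $\varepsilon=0$.

**Theorem 3 (Inflation is necessary).** *Let $n\to\infty$ with $p\to0$, $\mu\ge5$, $np/(\mu r)\to\infty$ and $\sigma_{\max}=2\sigma_{\min}\ge n^4\sigma$. If $0\le\varepsilon\le0.1\sqrt{\mu r/(np)}$, then*
$$\delta\big(\mathsf D(s/(1+\varepsilon)),\mathsf C(p,\sigma)\big)\to1.$$

### 3.5 Back to inference: Gaussian errors without residuals

**Corollary 2.** *Assume (3.1) with $p'=1$ and a sufficiently large $C$.*

*(a) There is a polynomial-time estimator $F\in\mathbb R^{n\times r}$ such that, on a suitable probability space and with probability at least $1-2n^{-10}$,*
$$F=U^\star\Sigma^\star H+Z,\qquad\|H^\top H-I_r\|\le\varepsilon.$$
*Here $Z$ has i.i.d. $\mathcal N(0,(1+\varepsilon)^2s^2)$ entries and is independent of $H$. The same holds for $V^\star\Sigma^\star$.*

*(b) Suppose also that $\beta\ge(C\ell/\varepsilon)^C$. For every $(i,j)$ one can compute $\widetilde M_{ij}$ and $v_{ij}$ such that $(\widetilde M_{ij}-M^\star_{ij})/\sqrt{v_{ij}}$ is within $n^{-10}$ of $\mathcal N(0,1)$ in total variation. With probability at least $1-n^{-10}$,*
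$$v_{ij}\le(1+\varepsilon)s^2\big(\|U^\star_{i,\cdot}\|_2^2+\|V^\star_{j,\cdot}\|_2^2+\varepsilon\mu r/n\big).$$

Part (a) describes all rows jointly. For example, consider the hypothesis that the columns of $M^\star$ lie in a given $k$-dimensional space $\mathcal W$ of covariates. The statistic $\|P_{\mathcal W^\perp}F\|_{\rm F}^2/((1+\varepsilon)s)^2$ has null law $\chi^2_{(n-k)r}$, up to $2n^{-10}$. It detects violations of Frobenius size $\gg s(nr)^{1/4}$, far below the estimation error $s\sqrt{nr}$. Part (b) needs no lower bound on the leverage scores, a restriction listed as an open issue in [1].

### 3.6 A bit of intuition

Suppose we hold $\tilde x=x+g$ and $\tilde y=y+g'$ and want $xy^\top$ in isotropic noise. We have
$$\tilde x\tilde y^\top=xy^\top+gy^\top+\tilde xg'^\top .$$
Given $\tilde x$, the last term has a known covariance, so added noise can make it isotropic. The middle term has rows $\mathcal N(0,yy^\top)$. To hide it we must sample from $\mathcal N(0,cI-yy^\top)$ without knowing $y$.

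What we can do is multiply a known input by the unknown $y$, at the price of isotropic noise. Any linear circuit built from this operation has an exactly Gaussian output, whose covariance is a polynomial in the unknown operator. A spectral factorization supplies a circuit with the covariance we want.

## 4 Prior art

**Matrix completion.** Distributional theory for entries, factors and linear forms was developed in [1, 2] and extended to other settings in, for example, [3, 4]. These works give normal approximations for specific statistics. Our pilot adapts the stagewise projection and moment estimates of Jain and Netrapalli [5]; see also the multiscale initialization of Cai, Lu and You [6]. We claim no novelty for that step. The noiseless recursion in Section 5.3 is a nonlinear version of the golfing scheme [7], analyzed with row norms as in [8].

**Equivalence of experiments.** The classical examples are due to Brown and Low [10] and Nussbaum [11]. Wang [12] related quantum tomography to trace regression, changing the noise law rather than removing the sampling. Universality results such as [17, 18] compare mutual information or posterior quantities with those of a Gaussian model, and do not construct a map between data sets.

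**Reductions from Gaussian data.** Filling a known covariance up to the identity is the comparison of linear normal experiments [13]. Gaussian cloning is a standard tool in average-case reductions [14]. The closest work on nonlinear maps is by Lou, Bresler and Pananjady [15], who transform a scalar $\mathcal N(\theta,1)$ into a Gaussian with mean $f(\theta)$ at a polylogarithmic cost in variance. We need high-dimensional bilinear maps and an overall cost of $1+\varepsilon$, and we use a different construction. Bresler and Harbuzova [16] relate planted sign-tensor models of different sampling densities in order to transfer hardness.

Theorem 2 uses the information-percolation bounds of [19, 20]. We know of no earlier equivalence theorem between completion and denoising.

## 5 Architecture of the proof

It suffices to prove Theorem 1 for small $\varepsilon$, with inflation $1+O(\varepsilon)$. Put
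$$J=\lceil200\ell\rceil,\qquad\tau=\frac s{\sqrt\varepsilon},\qquad\eta=\frac{\tau\sqrt n}{\sigma_{\min}}\le\frac{\sqrt\varepsilon}C,\qquad\zeta=\frac{\vartheta}{\sqrt{\min\{p,p'\}}}\ge\sqrt{\frac rn}.$$
Write $a\lessapprox b$ if $a\le(\ell/\varepsilon)^{O(1)}b$. Hidden constants and exponents never depend on the constant $C$ in (3.1), which is chosen last. Hence $\ell$ exceeds any prescribed constant, and a quantity that is $\lessapprox\zeta$ is below any prescribed power of $\varepsilon/\ell$.

An error is *negligible* if it is at most $\ell^{O(1)}e^{-50\ell}$. An event holds *with overwhelming probability* (w.o.p.) if its complement is negligible. The construction has $\ell^{O(1)}$ steps, so its negligible errors sum to less than $n^{-10}$.

We use the norm
$$|X|=\max\{\|X\|,\ \vartheta^{-1}\|X\|_{2,\infty}\},$$
which satisfies $|XR|\le|X|\,\|R\|$.

### 5.1 Computing with Gaussian copies

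A **copy of $x$ at level $t$** is a random vector with law $\mathcal N(x,t^2I)$, up to negligible total variation error. Here $x$ is unknown and $t$ is known. Copies held at the same time are independent, and each is used only once. All spaces have dimension at most $2n^2$. There are two elementary operations.

* **Cloning.** Given positive weights $a_k$ summing to one, a copy at level $t$ yields independent copies at levels $t/\sqrt{a_k}$.
* **Filling.** Gaussian noise with known covariance $\Sigma\preceq t^2I$ becomes isotropic after adding $\mathcal N(0,t^2I-\Sigma)$. This also applies conditionally. If $\Sigma$ is computed from earlier variables, the filled noise is independent of them.

If a filling is impossible, the algorithm aborts. The actual run can be coupled, until the first abort, with an ideal run in which every filled noise is exactly isotropic. It therefore suffices to show that aborts are negligible in the ideal run.

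The following two lemmas are proved in Appendix B.

**Lemma 1 (Sampling with an unknown covariance).** *Let $H$ be an unknown symmetric operator with $\|H\|\le1/2$, and let $\nu$ be a seminorm with $\mathbb E\nu(g)\le1/\ell$. Suppose we may make $J$ calls to an oracle that, on input $x$ with $\nu(x)\le1$, returns a fresh copy of $Hx$ at level $1$. Then we can sample from either $\mathcal N(0,4I-H)$ or $\mathcal N(0,4I-H^2)$, with negligible error.*

For a bilinear map $\Phi$ between Euclidean spaces, define the seminorm
$$\gamma(\Phi)=\mathbb E\|\Phi(g,\cdot)\|+\mathbb E\|\langle g',\Phi(\cdot,\cdot)\rangle\|.$$

**Lemma 2 (Products).** *Let $\Phi$ and $\rho$ be known, with*
$$\max\{\|\Phi(x,\cdot)\|,\ \|\Phi(\cdot,y)\|,\ \ell^2t\,\gamma(\Phi)\}\le\rho.$$
*Copies of $x$ and $y$ at level $t$ yield a copy of $\Phi(x,y)$ at level $5\rho t$.*

Next we introduce sampling. A *sampling set* is a Bernoulli index set $\Omega$ whose rate $q$ satisfies $\min\{p,p'\}\lessapprox q$. Associate with it
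$$\mathcal S=q^{-1/2}\mathcal P_\Omega:\mathbb R^{n\times n}\to\mathbb R^\Omega,\qquad\mathcal E=\mathcal S^*\mathcal S-\mathcal I,$$
and the four-linear form on $n\times r$ matrices
$$\mathcal F(X,Y,X',Y')=\langle XY^\top,\mathcal E(X'Y'^\top)\rangle .$$

**Lemma 3 (Sampling fluctuations).**

*(a) Fix any two arguments of $\mathcal F$ to be deterministic matrices with $|\cdot|\le1$. W.o.p. the bilinear form in the other two has norm $\lessapprox\zeta$ with respect to Frobenius norms. This remains true if one or both fixed arguments are independent matrices $G/\sqrt n$ and the norm is averaged over them. It also remains true if $\mathcal E$ is restricted to a fixed set of entries.*

*(b) If $X,Y,Z$ are deterministic with $|\cdot|\le1$, then w.o.p. $W=\mathcal E(XY^\top)$ satisfies $\|W\|+|WZ|+|W^\top Z|\lessapprox\zeta$.*

Call a copy **sharp** if its level is $\lesssim n^{-1/2}$, and **crude** if its level is $\lessapprox n^{-1/2}$. Lemma 2 loses logarithmic factors. The next two lemmas do not, and this is what gives the optimal condition on $\beta$. Lemmas 3–5 are proved in Appendix C.

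**Lemma 4 (Inverses).** *If $F\in\mathbb R^{r\times r}$ and $\|F\|\le1/2$, a sharp copy of $F$ yields a sharp copy of $(I+F)^{-1}$. The same holds for crude copies.*

**Lemma 5 (Matrix products without logarithmic loss).** *Let $X,Y\in\mathbb R^{n\times r}$ satisfy $\|X\|,\|Y\|\lesssim1$. Sharp copies of $X$ and $Y$ yield a sharp copy of $XY^\top$. If also $|X|,|Y|\lessapprox1$, then w.o.p. over an independent sampling set they yield a sharp copy of $\mathcal S(XY^\top)$.*

### 5.2 The pilot and local coordinates

Thinning and cloning split the data into the following batches (Appendix A).

| Batch | Sampling rate | Noise variance |
|---|---|---|
| $2J$ small batches | $\varepsilon p/(2J)$ | $2J\sigma^2/\varepsilon$ |
| $\Omega_1$ | $\varepsilon p$ | $2\sigma^2/(1-\varepsilon)$ |
| $\Omega_0$ | $(1-2\varepsilon)p$ | $\sigma^2/(1-\varepsilon)$, doubled on $\Omega_1$ |

The index sets are independent, and given them all noise variables are independent.

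**Lemma 6 (Pilot).** *From $\Omega_1$ and $J$ of the small batches, one can compute a matrix $M^\star+E$ such that w.o.p.*
$$\|E\|\lesssim\tau\sqrt n,\qquad|E|+|E^\top|\lessapprox\tau\sqrt n .$$

The proof is in Appendix D. Condition on these batches, and let $\widehat M=USV^\top$ be the top-$r$ SVD of $M^\star+E$. Then $\sigma_r(S)\ge\sigma_{\min}/2$. The identity $U=(M^\star+E)VS^{-1}$ gives
$$\|U_{i,\cdot}\|_2\le(1+O(\eta))\|U^\star_{i,\cdot}\|_2+2\|E_{i,\cdot}\|_2/\sigma_{\min},\tag{5.1}$$
and similarly for $V$. Hence $|U|,|V|\lessapprox1$.

The tangent space $T$ at $\widehat M$ consists of the matrices
$$\theta=AV^\top+UB^\top+UDV^\top,\qquad U^\top A=V^\top B=0.$$
The coordinates $(A,B,D)$ are isometric. Define
$$|\theta|=\max\{|A|,|B|,\|D\|\},\qquad N(\theta)=A(S+D)^{-1}B^\top\in T^\perp .$$
Call $\theta$ *admissible* if $\|A\|,\|B\|,\|D\|\lesssim\tau\sqrt n$ and $|\theta|\lessapprox\tau\sqrt n$.

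Put $\Delta=M^\star-\widehat M$ and $\theta^\star=\mathcal P_T\Delta=-\mathcal P_TE$. By Lemma 6, $\theta^\star$ is admissible. Since $M^\star$ has rank $r$ and $U^\top M^\star V$ is invertible, we have $M^\star=M^\star V(U^\top M^\star V)^{-1}U^\top M^\star$. Therefore
$$\Delta=\theta^\star+N(\theta^\star).\tag{5.2}$$

For a sampling set independent of the pilot, Lemma 3 gives w.o.p.
$$\|\mathcal P_T\mathcal E\mathcal P_T\|\lessapprox\zeta,\qquad|\mathcal P_T\mathcal E(XY^\top)|\lessapprox\zeta|X||Y|\quad\text{for fixed }X,Y.\tag{5.3}$$

**Lemma 7 (The nonlinear term).** *Let $\theta$ be admissible, and take a sampling set independent of $\theta$ and the pilot. The following hold w.o.p.*

*(a) A copy of $\theta$ at level $\lessapprox s$ yields copies of $\mathcal P_T\mathcal E\theta$ and $\mathcal P_T\mathcal EN(\theta)$ at level $\lessapprox\zeta s$.*

*(b) A copy of $\theta$ at level $\lesssim\tau$ yields a copy of $\mathcal SN(\theta)$ at level $\lesssim\eta\tau$.*

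*Proof.* Write
$$N(\theta)=\eta\tau\sqrt n\,XRY^\top,\tag{5.4}$$
where $X=A/(\tau\sqrt n)$, $Y=B/(\tau\sqrt n)$ and $R=\sigma_{\min}S^{-1}(I+DS^{-1})^{-1}$. These three matrices have norm $O(1)$, and $|X|,|Y|\lessapprox1$. Using Lemma 4, we obtain copies of all three that are crude in case (a) and sharp in case (b).

For (b), apply Lemma 5 to $X$ and $R^\top$, padded with zero rows, to get a sharp copy of $XR$. Then apply it to $XR$ and $Y$.

For (a), the linear term follows from (5.3) and filling. Lemma 2, with $\gamma\lesssim\sqrt n$ and $\rho\lessapprox1$, gives a crude copy of $XR$. Now let $\Phi(X',Y')=\mathcal P_T\mathcal E(X'Y'^\top)$. Any $z\in T$ is an orthogonal sum $A'V^\top+UB'^\top$, and
$$\langle z,\Phi(X',Y')\rangle=\mathcal F(X',Y',A',V)+\mathcal F(X',Y',U,B').$$
By Lemma 3(a), $\|\Phi(XR,\cdot)\|+\|\Phi(\cdot,Y)\|\lessapprox\zeta$ and $\gamma(\Phi)\lessapprox\zeta\sqrt n$. Lemma 2 gives a copy of $\Phi(XR,Y)$ at level $\lessapprox\zeta/\sqrt n$. Multiply it by $\eta\tau\sqrt n$. ∎

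### 5.3 An efficient copy of the tangent component

**Lemma 8.** *The remaining batches yield a copy of $\theta^\star$ at level $(1+O(\varepsilon))s$.*

*Proof.* **A noiseless recursion.** Let $\mathcal S_{(k)},\mathcal E_{(k)}$, $0\le k<J$, belong to the unused small batches. Set $\theta_0=0$ and
$$\theta_{k+1}=\mathcal P_T\mathcal S_{(k)}^*(\mathcal S_{(k)}\Delta)-\mathcal P_T\mathcal E_{(k)}\big(\theta_k+N(\theta_k)\big).\tag{5.5}$$
By (5.2),
$$\theta_{k+1}-\theta^\star=\mathcal P_T\mathcal E_{(k)}\big[\theta^\star-\theta_k+N(\theta^\star)-N(\theta_k)\big].$$
Suppose $\theta_k$ is admissible. Changing $A$, $D$ and $B$ one at a time writes the bracket as a sum of six matrices $XY^\top$, each with $|X||Y|\lessapprox|\theta_k-\theta^\star|$. These are independent of $\mathcal E_{(k)}$, so (5.3) gives $|\theta_{k+1}-\theta^\star|\lessapprox\zeta|\theta_k-\theta^\star|$. By induction, w.o.p.
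$$|\theta_k-\theta^\star|\le2^{-k}s\sqrt n\qquad(1\le k\le J),$$
and all iterates are admissible with the same constants.

**Running it on copies.** Condition on all index sets, so that the $\theta_k$ are deterministic. Batch $k$ provides a copy of $\mathcal S_{(k)}\Delta$ at level $t_0=2Js/\varepsilon$. By (5.3), it gives the first term of (5.5) at level $2t_0$. From a copy of $\theta_k$ at level $3t_0$, Lemma 7(a) gives the second term at level $t_0$. We thus obtain a copy of $\theta_{k+1}$ at level $3t_0$. Since $\|\theta_J-\theta^\star\|_{\rm F}/t_0$ is negligible, the final copy is also a copy of $\theta^\star$.

**The efficient step.** Let $\mathcal S_0,\mathcal E_0$ belong to $\Omega_0$. Then
$$\theta^\star=\mathcal P_T\mathcal S_0^*(\mathcal S_0\Delta)-\mathcal P_T\mathcal E_0\big(\theta^\star+N(\theta^\star)\big).$$
Lemma 7(a) provides the second term at level $\varepsilon s$. The batch $\Omega_0$ provides the first with Gaussian noise of known covariance
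$$\frac{s^2}{(1-\varepsilon)(1-2\varepsilon)}\,\mathcal P_T(\mathcal I+\mathcal P_{\Omega_1})(\mathcal I+\mathcal E_0)\mathcal P_T.$$
The terms containing $\mathcal E_0$ have norm $\lessapprox\zeta s^2$ by Lemma 3(a). Let $T^\star$ be the tangent space at $M^\star$. Lemma 3(a) and Wedin's theorem give
$$\|\mathcal P_{\Omega_1}\mathcal P_T\|\le\|\mathcal P_{\Omega_1}\mathcal P_{T^\star}\|+\|\mathcal P_T-\mathcal P_{T^\star}\|\le\sqrt{2\varepsilon p}+O(\eta)\lesssim\sqrt\varepsilon.$$
The covariance is therefore at most $(1+O(\varepsilon))s^2\mathcal P_T$, and filling completes the proof. ∎

### 5.4 From the tangent component to the new data (Proof of Theorem 1)

Draw a fresh set $\Omega'$ of rate $p'$, with operators $\mathcal S,\mathcal E$. Let $\Pi$ be the orthogonal projection of $\mathbb R^{\Omega'}$ onto $\mathcal ST$, and write $N^\star=N(\theta^\star)$. Since $\mathcal P_TN^\star=0$,
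$$\mathcal SM^\star=\mathcal S\widehat M+\mathcal S\Big[\theta^\star+(\mathcal P_T\mathcal S^*\mathcal S\mathcal P_T)^{-1}\mathcal P_T\mathcal EN^\star\Big]+(I-\Pi)\mathcal SN^\star .$$

Clone the copy from Lemma 8 with weights $1-2\varepsilon,\varepsilon,\varepsilon$. The first two clones and Lemma 7(a) give the bracket at level $(1+O(\varepsilon))s$. By (5.3), the middle term then has noise covariance at most $(1+O(\varepsilon))s^2\Pi$.

The third clone and Lemma 7(b) give $\mathcal SN^\star$ at level
$$O(\eta\tau)=O\big(s/(\varepsilon\beta)\big)\le s.$$
So the last term has noise covariance at most $s^2(I-\Pi)$.

The total covariance is known and is at most $(1+O(\varepsilon))s^2I$. Fill it to $(\sigma'^2/p')I$ and multiply by $\sqrt{p'}$. Given the pilot and the index sets, the result has law $\mathcal N(\mathcal P_{\Omega'}M^\star,\sigma'^2I)$, up to negligible error and outside a negligible event. This law depends on the conditioning only through $\Omega'$. Output the result together with $\Omega'$. ∎

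## 6 Discussion

Throughout the regime $\beta\to\infty$, and with nearly minimal sample size, missing entries are interchangeable with additional Gaussian noise. At bounded $\beta$ and sparse sampling they are not. Several limitations remain.

* *Logarithmic factors.* The exponent in the sample size has not been optimized. The algorithm runs in polynomial time but is not tuned for practice.
* *The noise.* We use Gaussian noise of known variance. Unknown or non-Gaussian noise is not covered.
* *Bounded signal-to-noise ratio.* Theorem 2 rules out equivalence with denoising. It does not rule out efficient inference for particular functionals, and it does not identify the correct limit experiment.

## A Preliminaries

We use three standard facts.

**(F1)** Let $\nu$ be a seminorm. If $z$ is a centered Gaussian vector with covariance at most $a^2I$, then $\nu(z)$ is stochastically dominated by $a\nu(g)$. Shifting the mean of $z$ can only increase $\nu(z)$ stochastically [21]. By Gaussian concentration, $\nu(g)\lesssim\sqrt\ell\,\mathbb E\nu(g)$ w.o.p.

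**(F2)** Consider a matrix of size at most $n\times n$, with independent standard Gaussian entries on a fixed support and zeros elsewhere. If the support has at most $d$ elements in each row and column, the norm is $\lesssim\sqrt d+\sqrt\ell$ w.o.p. [22].

**(F3)** Consider a sum of independent centered matrices of dimension $n^{O(1)}$. Suppose each has norm at most $b$, and both matrix variances of the sum have norm at most $v^2$. Then the sum has norm $\lesssim v\sqrt\ell+b\ell$, both w.o.p. and in $L^\ell$ (matrix Bernstein [23]).

**Cloning.** Given $\tilde x\sim\mathcal N(x,t^2I)$, set
$$\tilde x_k=\tilde x+t\Big(g_k/\sqrt{a_k}-\sum_j\sqrt{a_j}\,g_j\Big).$$
These vectors are jointly Gaussian and uncorrelated, with covariances $t^2I/a_k$.

**Splitting.** For one entry, consider independent Bernoulli indicators with the rates in Section 5.2. The rates sum to $p$, so the probability $\pi$ that some indicator equals one is at most $p$. Keep each observed entry with probability $\pi/p$, and draw its indicators conditionally on not all being zero. The required precisions sum to at most $\sigma^{-2}$, so cloning provides the observations.

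## B Analysis of the basic operations

### B.1 Proof of Lemma 1

Let $\varphi(z)$ be $z$ or $z^2$, and put
$$f(z)=\varphi(z)+\sum_{k=0}^{J-1}\frac{z^{2k}}{(k+1)^2},\qquad c(z)=\sqrt{4-f(z)}=\sum_{k\ge0}c_kz^k.$$
On the closed unit disc, $|f|\le1+\pi^2/6<3$. Hence $c$ is analytic there, has real coefficients, and satisfies $1\le|c|\le3$. The $L^2$ norm of $f'$ on the unit circle is at most $4$. Since $c'=-f'/(2c)$, Parseval's identity gives $k|c_k|\le2$. Together with $c_0=\sqrt3$, this yields $|c_k|\le4/(k+1)$.

Let $\mathsf O$ be the oracle. Draw one standard Gaussian vector $\xi$, set $w_J=0$, and compute
$$w_k=\frac{\mathsf O\big((k+1)w_{k+1}\big)}{k+1}+c_k\xi,\qquad k=J-1,\dots,0.$$
In the ideal run,
$$w_k=\sum_{j=k}^{J-1}H^{j-k}\Big(\frac{g_j}{j+1}+c_j\xi\Big)$$
with independent $g_j$. Thus $\mathrm{Cov}(w_k)\preceq(4/3+64)(k+1)^{-2}I$, and every query is a centered Gaussian with covariance at most $81I$. By (F1), all queries satisfy $\nu\le1$ w.o.p. Finally,
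$$\mathrm{Cov}(w_0)=f(H)-\varphi(H)+\Big(\sum_{j<J}c_jH^j\Big)^2=4I-\varphi(H)+O(2^{-J})$$
in operator norm. By Pinsker's inequality, the last term costs $O(n2^{-J})$ in total variation. ∎

### B.2 Proof of Lemma 2

Let $L=\Phi(\cdot,y)$. Clone the copy of $y$ into $\tilde y_0$ at level $\sqrt2\,t$ and $J$ further copies at level $\sqrt{2J}\,t$.

By (F1), $\|\Phi(\tilde x,\cdot)\|\le2\rho$ w.o.p. Given $\tilde x$, the vector $\Phi(\tilde x,\tilde y_0)$ equals $L\tilde x$ plus Gaussian noise of known covariance at most $8\rho^2t^2I$. After filling, we hold
$$z\sim\mathcal N\big(\Phi(x,y),\ t^2LL^\top+8\rho^2t^2I\big).$$

Now set
$$H=\frac1{2\rho}\begin{pmatrix}0&L^\top\\L&0\end{pmatrix}.$$
For a given $w=(w_1,w_2)$, the vector $Hw$ is a known linear function of $y$. One of the remaining copies therefore provides $Hw$ at level
$$\nu(w)=\frac{\sqrt{2J}\,t}{2\rho}\big(\|\Phi(w_1,\cdot)\|+\|\langle w_2,\Phi\rangle\|\big).$$
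We have $\mathbb E\nu(g)\le\sqrt{2J}/(2\ell^2)\le1/\ell$. Lemma 1 samples from $\mathcal N(0,4I-H^2)$, whose second block has covariance $4I-LL^\top/(4\rho^2)$. Adding $2\rho t$ times this block to $z$ gives covariance $24\rho^2t^2I$. ∎

## C Analysis of the matrix operations

### C.1 Proof of Lemma 3

Let $\xi_{ij}=q^{-1}\mathbf 1\{(i,j)\in\Omega\}-1$, and denote rows by lower-case letters. Then
$$\mathcal F=\sum_{i,j}\xi_{ij}\langle x_i,y_j\rangle\langle x'_i,y'_j\rangle.$$
With two arguments fixed, the norm of the form is $\|\sum\xi_{ij}K_{ij}\|$. Up to symmetry there are three cases:

* If $X,Y$ are fixed, $K_{ij}=\langle x_i,y_j\rangle e_ie_j^\top$.
* If $Y,Y'$ are fixed, $K_{ij}=(e_i\otimes y_j)(e_i\otimes y_j')^\top$.
* If $Y,X'$ are fixed, $K_{ij}=(e_i\otimes y_j)(e_j\otimes x_i')^\top$.

In each case $\|K_{ij}\|$, $\|\sum K_{ij}K_{ij}^\top\|$ and $\|\sum K_{ij}^\top K_{ij}\|$ are at most $\vartheta^2$. By (F3), the norm is $\lesssim\vartheta\sqrt{\ell/q}+\vartheta^2\ell/q\lessapprox\zeta$. Deleting summands preserves these bounds.

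For Gaussian arguments, note that $\mathbb E|G|\lessapprox\sqrt n$. By the $L^\ell$ form of (F3) and Minkowski's inequality, the averaged norm has $L^\ell$ norm $\lessapprox\zeta$. Markov's inequality completes (a).

For (b), the first case bounds $\|W\|$. Row $i$ of $WZ$ is $x_i^\top\sum_j\xi_{ij}y_jz_j^\top$, and this sum is a diagonal block of the matrix in the second case. The bound for $W^\top Z$ follows by symmetry. ∎

### C.2 Proof of Lemma 4

Let the level be $t$; we may assume $t\ge n^{-1/2}$. Make three clones, call the first $\widehat F$, and condition on it. Put $Q=(\widehat F-F)(I+\widehat F)^{-1}$. W.o.p. $\|Q\|\lessapprox\zeta$, and
$$(I+F)^{-1}=(I+\widehat F)^{-1}(I-Q)^{-1}.$$
The other two clones give copies of $Q$ at level $O(t)$. Split one of them into $2J$ copies at level $t'\asymp t\sqrt J$.

Define $Q_1=Q$ and $Q_{k+1}=Q+QQ_k$, so that $\|Q_k\|\le2\|Q\|$. Multiplication of $r\times r$ matrices has $\gamma\lesssim\sqrt r$, so Lemma 2 applies with $\rho\lessapprox\zeta$. From copies of $Q$ and $Q_k$ at level $2t'$, it gives $QQ_k$ at level $10\rho t'\le t$. Adding a fresh copy of $Q$ gives $Q_{k+1}$ at level $2t'$.

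In the last addition, use the reserved copy of $Q$ at level $O(t)$. This gives $Q_J$ at level $O(t)$. The remainder $\|(I-Q)^{-1}-I-Q_J\|_{\rm F}/t$ is negligible. ∎

### C.3 Proof of Lemma 5

The first assertion is the case $\mathcal S=\mathcal I$, $\mathcal E=0$ of the following argument. Each $c_i$ is a known, sufficiently large constant. We use only a bounded number of sharp clones, and obtain crude copies by splitting some of them further.

**Step 1: reduction to a covariance.** Let $LZ=\mathcal S(ZY^\top)$, so that $L^\top\xi=(\mathcal S^*\xi)Y$. By Lemma 3(a), both $L$ and $Y'\mapsto\mathcal S(XY'^\top)$ have norm $O(1)$.

W.o.p. every row and column of $\Omega$ has at most $2nq$ elements. The norm of $Y'\mapsto\mathcal S(GY'^\top)$ is $q^{-1/2}$ times the largest norm of a row submatrix of $G$ selected by a column of $\Omega$. Hence (F2) shows that this norm is $O(\sqrt n)$ w.o.p. It also gives $\|\mathcal S^*g\|\lesssim\sqrt n$.

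By (F1) and filling, a sharp copy of $Y$ therefore lets us apply $L$ or $L^\top$ once, at a constant noise level, to any centered Gaussian input of covariance $O(I)$.

Write the copy of $X$ as $\widetilde X=X+c_1G/\sqrt n$. Filling $\mathcal S(\widetilde X\widetilde Y^\top)$ conditionally on $\widetilde X$ gives
$$\mathcal N\big(\mathcal S(XY^\top),\ (c_1^2LL^\top+c_2I)/n\big).$$
It remains to sample from $\mathcal N(0,cI-LL^\top)$ for some constant $c$.

**Step 2: from $LL^\top$ to $L^\top L$.** Suppose we can sample $v\sim\mathcal N(0,c_3I-L^\top L)$. Draw a standard Gaussian $\xi\in\mathbb R^\Omega$, and use two sharp copies to form
$$u=L^\top\xi+c_4g,\qquad w=a\xi-L(u+v)+c_5g',$$
where $2a=c_3+c_4^2+1$. Then
$$\begin{aligned}\mathrm{Cov}(w)&=(aI-LL^\top)^2+c_4^2LL^\top+L(c_3I-L^\top L)L^\top+c_5^2I\\&=(a^2+c_5^2)I-LL^\top,\end{aligned}$$
as required. To sample $v$, write
$$L^\top LZ=Z\Gamma+HZ,\qquad\Gamma=Y^\top Y,\quad HZ=\mathcal E(ZY^\top)Y.$$
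We take $v$ to be the sum of a sample from $\mathcal N(0,4I-H)$ and an independent matrix with i.i.d. rows $\mathcal N(0,(c_3-4)I-\Gamma)$.

**Step 3: the fluctuation $H$.** Lemma 3(a) gives $\|H\|\lessapprox\zeta$. For a query $Z$, define $\Phi_Z(Y_1,Y_2)=\mathcal E(ZY_1^\top)Y_2$, so that $HZ=\Phi_Z(Y,Y)$. Take $2J$ crude copies of $Y$ at level $t$. Lemma 2 with $\rho=1/(5t)$ returns $HZ$ at level $1$ whenever
$$\nu(Z):=5t\big(\|\Phi_Z(Y,\cdot)\|+\|\Phi_Z(\cdot,Y)\|+\ell^2t\,\gamma(\Phi_Z)\big)\le1.$$
This $\nu$ is a seminorm. Since $\langle Z',\Phi_Z(Y_1,Y_2)\rangle=\mathcal F(Z,Y_1,Z',Y_2)$, Lemma 3(a) gives
$$\mathbb E\nu(G)\lessapprox t(\zeta\sqrt n+t\zeta n)\lessapprox\zeta.$$
Lemma 1 now samples from $\mathcal N(0,4I-H)$.

**Step 4: a sharp copy of $\Gamma$.** Lemma 2, with $\gamma\lesssim\sqrt n$, gives a crude copy of $\Gamma$. Its clones provide an oracle for $Z\mapsto\Gamma Z/c_6$ on $\mathbb R^{r\times r}$, with $\mathbb E\nu(G)\lessapprox\sqrt{r/n}\le\zeta$. By Lemma 1 we can sample an $r\times r$ matrix $W$ with i.i.d. columns $\mathcal N(0,4c_6I-\Gamma)$.

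Next take two sharp copies $\widetilde Y_i=Y+c_7G_i/\sqrt n$. Then
$$\widetilde Y_1^\top\widetilde Y_2=\Gamma+\frac{c_7}{\sqrt n}Y^\top G_2+\frac{c_7}{\sqrt n}G_1^\top\widetilde Y_2.$$
Given $\widetilde Y_2$, the last term has known covariance $O(I/n)$ w.o.p., and we fill it. The columns of $Y^\top G_2$ are i.i.d. $\mathcal N(0,\Gamma)$, so adding $c_7W/\sqrt n$ makes the middle term isotropic. The result is a sharp copy of $\Gamma$.

**Step 5: rows with covariance $cI-\Gamma$.** Clone this copy, let $\widehat\Gamma$ be the symmetric part of one clone, and condition on it. The symmetric matrix $Q=(\widehat\Gamma-\Gamma)/2$ has $\|Q\|\lessapprox\zeta$ w.o.p., and the other clones give sharp copies of it. We add three independent $n\times r$ matrices with i.i.d. centered Gaussian rows.

* The first has the known row covariance $c_8I-\widehat\Gamma$.
* The second is $G(I+\widetilde Q)$, where $\widetilde Q$ is a sharp copy, filled conditionally on $G$. Since $\|G\|\lesssim\sqrt n$ w.o.p., its row covariance is $(I+Q)^2+c_9I$.
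* The third has row covariance $4I-Q^2$. To obtain it, use Lemma 2 with $\rho\lessapprox\zeta$ to copy $Q^2$ at level $\lessapprox\zeta/\sqrt n$. Clones of this copy provide an oracle for $Z\mapsto ZQ^2$ on $\mathbb R^{n\times r}$ with $\mathbb E\nu(G)\lessapprox\zeta$. Apply Lemma 1 with this operator as $H$ and target $4I-H$.

The row covariances sum to $(c_8+c_9+5)I-\Gamma$. ∎

## D Proof of Lemma 6

Let $\|Z\|_\sharp=\max\{|Z|,|Z^\top|,\vartheta^{-2}\max_{ij}|Z_{ij}|\}$. Note that $\|XY^\top\|_\sharp\le|X||Y|$.

**Claim.** *Let $W$ have independent centered entries bounded by $b$, whose variances sum to at most $b^2$ in each row and column. Put $w=C_1\ell b$ for a large constant $C_1$. Obtain $Z$ from $M^\star+W$ by deleting all singular values at most $2w$. Then w.o.p. $\|Z-M^\star\|_\sharp\le18w$.*

*Proof.* Let $\mathbf W,\mathbf M$ be the symmetric $2n\times2n$ dilations of $W,M^\star$, and let $\mathbf U=\mathrm{diag}(U^\star,V^\star)$. By (F3), $\|\mathbf W\|\le w/2$ w.o.p. We first show that w.o.p.
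$$|\mathbf W^k\mathbf U|\le w^k\qquad\text{for all }k\ge0.\tag{D.1}$$
For $k>2\ell$ this follows from $|X|\le\sqrt n\|X\|$.

For $1\le k\le2\ell$, let $t=\lceil100\ell/k\rceil$ and $m=2kt\asymp\ell$. Expand $\mathbb E\|e_i^\top\mathbf W^k\mathbf U\|_2^{2t}$ over $2t$ walks of length $k$ starting at $i$. The rows of $\mathbf U$ contribute at most $\vartheta^{2t}$. Each of the $m$ steps reaches either a new vertex or one of at most $m$ earlier vertices, so there are at most $(m+1)^m$ patterns.

In a pattern with $h$ new vertices, the edges that first reach them form a tree. A term has nonzero expectation only if each of these edges occurs at least twice. Bound the other $m-2h$ factors by $b$, and sum the variances of the tree edges from the leaves inward. Each pattern contributes at most $b^m$. The moment is thus at most $\vartheta^{2t}((m+1)b)^m$. Markov's inequality and a union bound over $i$ and $k$ prove (D.1).

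Write the SVD of $Z$ as $U_ZS_ZV_Z^\top$. Let $\mathbf Q=\mathrm{diag}(U_Z,V_Z)$, and let $\Lambda$ be the dilation of $S_Z$. Then $(\mathbf M+\mathbf W)\mathbf Q=\mathbf Q\Lambda$ and $\|\Lambda^{-1}\|\le1/(2w)$. Hence $\mathbf Q=\mathbf UR+\mathbf W\mathbf Q\Lambda^{-1}$ for some $R$ with $\|R\|\le3/2$. Iterating gives $\mathbf Q=\sum_k\mathbf W^k\mathbf UR\Lambda^{-k}$, so (D.1) yields
$$|\mathbf Q|\le3,\qquad|\mathbf W\mathbf Q|\le3w.$$

The projection $P=\mathbf Q\mathbf Q^\top$ commutes with $\mathbf M+\mathbf W$, and $\|\mathbf M(I-P)\|\le3w$. Therefore
$$(I-P)\mathbf M\mathbf U=\mathbf M(I-P)\mathbf U+P\mathbf W\mathbf U-\mathbf WP\mathbf U,$$
and each term on the right has $|\cdot|\le3w$. The dilation of $Z-M^\star$ equals
$$\mathbf Q(\mathbf W\mathbf Q)^\top-[(I-P)\mathbf M\mathbf U]\mathbf U^\top,$$
which has $\|\cdot\|_\sharp\le18w$. ∎

**Iteration.** Let $q$ and $\sigma_1^2$ be the rate and noise variance of a small batch. Start with $Z_0=0$ and $d_0=\sigma_{\max}$. Suppose $\|M^\star-Z_k\|_\sharp\le d_k$. With a fresh batch, form
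$$Z_k+q^{-1}\mathcal P_\Omega(\text{data}-Z_k)=M^\star+\mathcal E(M^\star-Z_k)+q^{-1}\sigma_1\mathcal P_\Omega G.\tag{D.2}$$
Truncating the entries of $G$ symmetrically at $O(\sqrt\ell)$ changes nothing w.o.p. The claim then applies with $b\asymp d_k\vartheta/\sqrt q+\sigma_1\sqrt{n/q}$. It produces $Z_{k+1}$ with error bound
$$d_{k+1}=d_k/2+O\big(\ell\sigma_1\sqrt{n/q}\big).$$
Since $\sigma_{\max}\le e^\ell s$, we get $d_J\lessapprox s\sqrt n$.

**Removing the logarithms.** Form (D.2) once more, from $Z_J$ and the batch $\Omega_1$, and call the result $Y$. By (F3), its sampling term has norm $\lessapprox\zeta d_J$. By (F2), its noise term has norm $\lesssim\tau\sqrt n$. Hence $\|Y-M^\star\|\le C_2\tau\sqrt n$, and $M^\star$ satisfies the convex constraints
$$\|Z-Y\|\le C_2\tau\sqrt n,\qquad\|Z-Z_J\|_\sharp\le d_J.$$
Convex programming finds, in polynomial time, a matrix $Z$ satisfying both with doubled radii. Then $E=Z-M^\star$ has the stated properties. ∎

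## E Proof of Corollary 2

As before, it suffices to prove the statements with $O(\varepsilon)$ in place of $\varepsilon$.

(a) Theorem 1 gives a copy of $M^\star$. Clone it into $Y_1,Y_2$ with weights $\varepsilon,1-\varepsilon$. Let $\widehat V$ contain the top $r$ right singular vectors of $Y_1$, and set $F=Y_2\widehat V$ and $H=V^{\star\top}\widehat V$. Given $Y_1$, the matrix $F-U^\star\Sigma^\star H$ has i.i.d. Gaussian entries. Wedin's theorem gives $\|H^\top H-I\|\lesssim\eta^2\lesssim\varepsilon$ w.o.p.

(b) Clone the copy from Lemma 8 with weights $1-\varepsilon,\varepsilon$. The first clone gives $\theta^\star_{ij}$ with Gaussian error of known variance at most
$$(1+O(\varepsilon))s^2\big(\|U_{i,\cdot}\|_2^2+\|V_{j,\cdot}\|_2^2\big).$$
As in Lemma 7(a), the second gives crude copies of row $i$ of $XR$ and row $j$ of $Y$. These rows have norm $\lessapprox\vartheta$, and the inner product on $\mathbb R^r$ has $\gamma\lesssim\sqrt r$. By Lemma 2 and (5.4), we obtain $N(\theta^\star)_{ij}$ at level $\lessapprox s\vartheta/\beta$, hence at level $\varepsilon s\vartheta$.

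Add these two estimates to $\widehat M_{ij}$, and let $v_{ij}$ be the sum of their variances. The last term of (5.1) is $\lessapprox\vartheta/\beta$, which gives the bound on $v_{ij}$. ∎

## F Proof of lower bounds

### F.1 Proof of Theorem 2

We use two information-percolation bounds. Place independent uniform signs $x_a$ on the vertices of a graph. Let $\mathcal D$ consist of independent observations of the edge products through symmetric channels. Open each edge independently with a probability at least the squared Hellinger distance $\int(\sqrt{dP_+}-\sqrt{dP_-})^2$ of its channel. Then
$$\mathbb E\big[\mathbb E[x_ax_b\mid\mathcal D]^2\big]\le\mathbb P(a\leftrightarrow b),\qquad I(x_a;x_b\mid\mathcal D)\le\log2\cdot\mathbb P(a\leftrightarrow b).\tag{F.1}$$
These are [19, Theorem 3.6] and [20, Theorem 2]. The edge parameters used there are at most the squared Hellinger distance. The second bound also permits observations of single vertices, which create no connections.

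**The prior.** Normalize $s=1$. Put
$$m=\lfloor n/4\rfloor,\quad t^2=\frac1{2000\beta_0^3},\quad b=\frac{\beta\sqrt{n/m}}{1+t^2},\quad\omega=bt^2,\quad\alpha=b\omega.$$
For large $n$ we have $1\le b\le3\beta_0$ and $t^2\le\omega\le\alpha\le1/(200\beta_0)$.

Draw $u,v$ uniformly from $\{\pm1\}^m$. Let the leading $2m\times2m$ block of $M^\star$ be
$$\frac b{\sqrt m}\binom{\mathbf 1}{tu}\binom{\mathbf 1}{tv}^{\!\top}=\frac1{\sqrt m}\begin{pmatrix}b\,\mathbf 1\mathbf 1^\top&\sqrt\alpha\,\mathbf 1v^\top\\\sqrt\alpha\,u\mathbf 1^\top&\omega\,uv^\top\end{pmatrix}.$$
Its singular value is $\sigma_{\min}$. On the remaining coordinates, place $r-1$ fixed constant diagonal blocks of equal, maximal size, each with singular value $\sigma_{\min}$. Then $M^\star\in\mathcal M$.

**The posterior under completion.** Let $\mathcal D$ be the completion data, and define
$$\bar u=\mathbb E[u\mid\mathcal D],\qquad\bar v=\mathbb E[v\mid\mathcal D],\qquad K=\mathrm{Cov}(u,v\mid\mathcal D).$$
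An entry with mean $\pm a$ has squared Hellinger distance at most $pa^2/\sigma^2=a^2$. So the edge between $u_i$ and $v_j$ has parameter $\omega^2/m$. The $m$ entries involving $u_i$ alone have total parameter at most $\alpha$, and likewise for $v_j$.

Regard these single-vertex observations as edges to one additional sign. Summing over paths to that sign in the first bound of (F.1) gives
$$\mathbb E\bar u_i^2,\ \mathbb E\bar v_j^2\le\frac{\alpha}{1-\omega^2}.\tag{F.2}$$

By Pinsker's inequality, $\mathbb EK_{ij}^2\le2I(u_i;v_j\mid\mathcal D)$. Paths of odd length $k$ from $u_i$ to $v_j$ have total weight at most $\omega^{2k}/m$. Conditionally on the corresponding entry being unobserved, the path of length one is absent. Writing $\Omega$ for the observed part of the $uv^\top$ block, the second bound of (F.1) gives
$$\mathbb E\|K\|_{\rm F}^2\le2m\omega^2,\qquad\mathbb E\|\mathcal P_{\Omega^c}K\|_{\rm F}^2\le2m\omega^6.\tag{F.3}$$

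**A test of the output.** Given a full matrix $Y$, define
$$\hat u_i=\sqrt{\alpha/m}\sum_{j\le m}Y_{m+i,j},$$
and define $\hat v$ analogously. Replace either vector by zero if its norm exceeds $\sqrt m$. Let $Z$ be the block of $Y$ in the position of $uv^\top$. Replace it by zero unless $\|Z\|\le5\sqrt m$ and $\sum Z_{ij}^4\le81m^2$. Put
$$\Psi=m^{-3/2}(u-\hat u)^\top Z(v-\hat v).$$
Both $\Psi$ and $\|u-\hat u\|_2^2/m$ are bounded by constants.

If $Y\sim\mathsf D(1+\varepsilon)$, no replacement occurs with probability $1-o(1)$. The law of large numbers gives
$$\mathbb E\Psi=\omega(1-\alpha)^2+o(1),\qquad\frac{\mathbb E\|u-\hat u\|_2^2}m=(1-\alpha)^2+\alpha(1+\varepsilon)^2+o(1).\tag{F.4}$$

**The contradiction.** Suppose the deficiency tends to zero along a subsequence. Then (F.4) also holds for a matrix $Y$ generated from $\mathcal D$. Such a $Y$ is conditionally independent of $(u,v)$ given $\mathcal D$. Orthogonality, (F.2) and (F.4) give
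$$\frac{\mathbb E\|\bar u-\hat u\|_2^2}m=\frac{\mathbb E\|u-\hat u\|_2^2-\mathbb E\|u-\bar u\|_2^2}m\le3\alpha(\alpha+\varepsilon)+o(1),$$
and similarly for $v$. Conditional independence also gives
$$m^{3/2}\,\mathbb E\Psi=\mathbb E\big[(\bar u-\hat u)^\top Z(\bar v-\hat v)\big]+\mathbb E\langle Z,K\rangle.$$
The fourth-moment constraint implies $\|Z\|_{\rm F}\le3m$ and $\mathbb E\|\mathcal P_\Omega Z\|_{\rm F}^2\le9m^2\sqrt p$. Split $\langle Z,K\rangle$ over $\Omega$ and $\Omega^c$, and apply Cauchy–Schwarz with (F.3). We obtain
$$\mathbb E\Psi\le15\alpha(\alpha+\varepsilon)+5\omega^3+5p^{1/4}\omega+o(1).$$
Since $\alpha=b\omega$ and $15b(\alpha+\varepsilon)\le0.45$, this is at most $\omega/2+o(1)$. That contradicts (F.4). ∎

### F.2 Proof of Theorem 3

Put $s_1=s/(1+\varepsilon)$, $k=\lceil n/(\mu r)\rceil$ and $h=(kp)^{-1/2}$. Then $h\to0$, $h\ge7\varepsilon$, $h\ge n^{-1/2}$ and $h^2nr\ge1/p\to\infty$.

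Let the columns of $V_0$ be normalized indicators of $r$ disjoint groups of size $k$. Define $U_0$ likewise, with groups of size $\lfloor n/r\rfloor$. Take the prior
$$M^\star=XV_0^\top,\qquad X=\tfrac32\sigma_{\min}U_0+ns_1G.$$
With probability $1-o(1)$ we have $\|ns_1G\|\lesssim\sigma_{\min}/n^2$, and hence $M^\star\in\mathcal M$.

Given completion data, let $d_{ia}$ count the observations in row $i$ and column group $a$. Let $\widehat X_{ia}$ be $\sqrt k$ times their average, and put $\mathcal J=\{(i,a):d_{ia}\ge(1+h)kp\}$. Consider the event
$$\#\mathcal J\ge nr/10,\qquad\sum_{(i,a)\in\mathcal J}(\widehat X_{ia}-X_{ia})^2\le(1-h/4)s_1^2\,\#\mathcal J.\tag{F.5}$$

For genuine completion data, the counts are independent. By the central limit theorem, each pair lies in $\mathcal J$ with probability tending to $\mathbb P(\mathcal N(0,1)\ge1)>0.15$. Given $\Omega$, the errors on $\mathcal J$ are independent centered Gaussians with variance at most $s^2/(1+h)\le(1-h/2)s_1^2$. Chebyshev's inequality shows that (F.5) has probability $1-o(1)$.

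Now suppose the data are generated from $Y\sim\mathsf D(s_1)$. Given $Y$ and the generated data, the entries of $X$ are independent Gaussians with variance $s_1^2/(1+n^{-2})$. By (F1) and Chebyshev's inequality, (F.5) has probability $o(1)$, uniformly over the generating map. The deficiency therefore tends to one. ∎
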